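# Almost Sure Limit Points of Ratio-Type Suprema of Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi_n$ be the supremum of $|P_nf-Pf|/\sigma_P(f)$ over the members of a countable class of $[0,1]$-valued functions whose standard deviation $\sigma_P(f)$ exceeds $r_n$. Suppose that $r_n$ decreases, $nr_n^2/\log\log n\to\infty$, and $\mathbb E\xi_n\sim\Lambda\sqrt{2\log\log n/n}$ with $0<\Lambda<\infty$. We find the best possible bounds, in terms of $\Lambda$, for the almost sure lower and upper limits of $\xi_n/\mathbb E\xi_n$. The bound for the lower limit has three regimes. It rests on the optimal exponent for the lower tail in Talagrand's inequality in the moderate deviation range. We also answer a question of Giné, Koltchinskii and Wellner about the regularity assumptions in their almost sure ratio limit theorem.

*Key words and phrases.* Empirical processes, ratio limit theorems, law of the iterated logarithm, small deviations.

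## 1. Introduction

Let $X_i$, $i\in\mathbb N$, be independent random variables with law $P$ and empirical measures $P_n$. Let $\mathcal F$ be a class of measurable functions with values in $[0,1]$, and let $\sigma_P(f)\le1$ be at least the standard deviation of $f$. For cutoffs $0<r_n<s_n\le1$, put
$$\xi_n:=\sup_{f\in\mathcal F,\ r_n<\sigma_P(f)\le s_n}\frac{|P_nf-Pf|}{\sigma_P(f)},\qquad \mu_n:=\mathbb E\xi_n .$$

Giné, Koltchinskii and Wellner [12], extending work of Alexander [2], used Talagrand's inequality [19] to compare $\xi_n$ with a localized version $\beta_n$ of $\mu_n$. They showed that $\limsup\xi_n/\beta_n=1$ a.s. under conditions that include $n\beta_n^2/\log\log n\to\infty$ and some regularity of the cutoffs. For almost sure convergence they required $\log n$ in place of $\log\log n$. When $n\beta_n^2$ has order $\log\log n$, they obtained a finite but unspecified upper limit. They also suggested that the regularity assumptions might be unnecessary. Assumptions of this kind remain in the sequel [11, Lemma 2.3].

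This article determines how far these statements can be improved. The main result concerns the critical case. Suppose that $\sigma_P$ is the standard deviation, $s_n=1$, $r_n$ is nonincreasing, $nr_n^2/\log\log n\to\infty$, and $\mu_n\sim\Lambda\sqrt{2\log\log n/n}$ with $0<\Lambda<\infty$. Then, almost surely,
$$\ell(\Lambda)\le\liminf\frac{\xi_n}{\mu_n}\le1,\qquad \sqrt{1+\Lambda^{-2}}\le\limsup\frac{\xi_n}{\mu_n}\le1+\Lambda^{-1},\tag{1.1}$$
and examples show that none of the four bounds can be improved, for any $\Lambda$. The function $\ell$ is explicit and positive:

- for $\Lambda\ge2$ it equals $1-1/\Lambda$;
- for $\Lambda_0\le\Lambda\le2$, where $\Lambda_0\approx0.647$, it is another affine function of $1/\Lambda$;
- for $\Lambda\le\Lambda_0$ it is the root in $(0,1)$ of $x^2-1-2\log x=\Lambda^{-2}$.

The last bound in (1.1) is the analogue of an inequality of de Acosta, Kuelbs and Ledoux [1]; see also [10]. Their lower bound for the upper limit corresponds to $\max(1,\Lambda^{-1})$. It is sharp for Banach space valued variables, but (1.1) shows that it is never attained in the present standardized setting.

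Most of the work goes into the first bound. The lower tail inequality of Klein and Rio [13], which sharpens the one used in [12], gives $1-1/\Lambda$, and hence nothing when $\Lambda\le1$. We show that, for moderate deviations of suprema of absolute values, its exponent is optimal down to half the mean and no further, and we find the optimal exponent below that level. The proof uses a new Gaussian inequality, obtained by the method of Cordero-Erausquin, Fradelizi and Maurey [7]. As a by-product, the lower tail of every Gaussian norm obeys the Chernoff bound of a chi-square variable (Corollary 1).

Section 2 treats the question about regularity. Section 3 states the results for the critical case, Sections 4 and 5 prove the inequalities behind them, and Section 6 contains the extremal examples.

All classes are countable, and a supremum over an empty class is zero. The letter $C$ denotes universal constants. Statements involving $\log\log n$ concern large $n$.

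## 2. Ratio limit theorems: arbitrary cutoffs

Write $S_n(h):=\sum_{i\le n}h(X_i)$ and
$$\mathcal H(r,s]:=\{\pm(f-Pf)/\sigma_P(f):\ f\in\mathcal F,\ r<\sigma_P(f)\le s\}.$$
These functions are centered, have variance at most $1$, and are bounded by $1/r$. The supremum of $S_n$ over $\mathcal H(r_n,s_n]$ is $n\xi_n$. If $q_n\downarrow1$ and $s_n=r_nq_n^{l_n}$, the normalization of [12] is
$$\beta_n:=\max_{1\le j\le l_n}\frac1{r_nq_n^{j-1}}\,\mathbb E\sup_{r_nq_n^{j-1}<\sigma_P(f)\le r_nq_n^j}|P_nf-Pf|\ \le\ q_n\mu_n .$$

**Theorem 1.** *Suppose that $n^{-2}\le r_n<s_n\le1$ and that*
$$L_n:=\log\log n+\log\Big(n\wedge\frac{s_n}{s_n-r_n}\Big)=o\big(n\mu_n^2\wedge nr_n\mu_n\big).$$
*Then $\xi_n/\mu_n\to1$ a.s.*

The second term of $L_n$ cannot be omitted.

**Theorem 2.** *Let $s_n=n^{-1/4}/4$, $r_n=s_{n+1}$ and $q_n=s_n/r_n$. Let $b_n>0$ satisfy $nb_n^2\to\infty$ and $nb_n^2=O(\log n)$. There exist $P$ and $\mathcal F$, with $\sigma_P$ the standard deviation, such that $\beta_n=q_n\mu_n=b_n$ for large $n$ and*
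$$\limsup_{n\to\infty}\frac{\xi_n}{\sqrt{\beta_n^2+2n^{-1}\log n}}\ge1\quad\text{a.s.}$$

**Remarks.** 1. Since $\mu_n\ge\beta_n/q_n$, the condition of Theorem 1 may be checked with $\beta_n$. Suppose that $n^{-2}\le r_n\le cs_n$ for some $c<1$ and that $\log\log n=o(n\beta_n^2\wedge nr_n\beta_n)$. Then convergence of $\xi_n/\beta_n$ to $1$ in probability implies almost sure convergence, with no monotonicity or continuity assumption.

2. The hypotheses of [12, Theorem 2] imply those in Remark 1. Its conclusion and Theorem 1 together force $\mu_n/\beta_n\to1$, so the upper limit in that theorem is a limit.

3. Take $b_n=n^{-1/2}(\log n)^{1/4}$ in Theorem 2. There is only one slice, the rate conditions of Remark 1 hold, and so do all the monotonicity conditions of [12, Theorem 2 and Remark 5]. Yet $\limsup\xi_n/\beta_n=\infty$. Thus the continuity assumption in [12, Remark 5] cannot simply be deleted. The choice $nb_n^2=K\log n$ shows that the condition $\log n=o(n\beta_n^2)$ in [12, Theorem 3] is optimal for unrestricted cutoffs.

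The proof of Theorem 1 uses two lemmas. The first inequality below is standard (see [10]). The second uses a linear minorant of the supremum, a device that also appears in [16].

**Lemma 1.** *Let $\mathcal H$ consist of centered functions with $Ph^2\le\sigma^2$ and $|h|\le U$, and put $Z_k:=\sup_{\mathcal H}S_k(h)$. Let $l\le n$, $t>0$, $v\ge n\sigma^2+2U\mathbb EZ_n$ and $u:=\sqrt{2vt}+Ut$. Then*
$$\mathbb P\Big\{\max_{k\le n}Z_k>\mathbb EZ_n+u\Big\}\le e^{-t},\qquad\mathbb P\Big\{\min_{l\le k\le n}Z_k<\mathbb EZ_l-u\Big\}\le e^{-t}.$$

*Proof.* Put $\psi(\theta):=\theta^2/(2-2U\theta)$ for $0<\theta<1/U$. By Bousquet [3] and Klein and Rio [13, Theorem 1.2],
$$\log\mathbb Ee^{\pm\theta(Z_k-\mathbb EZ_k)}\le(k\sigma^2+2U\mathbb EZ_k)\psi(\theta).$$
Since $Z_k$ is a submartingale, Doob's inequality and optimization in $\theta$ give the first bound.

For the second, choose $h^*\in\mathcal H$, depending measurably on $X_1,\dots,X_l$, with $S_l(h^*)\ge Z_l-\varepsilon$. For $k\ge l$, the sequence $S_k(h^*)$ is a martingale lying below $Z_k$. Bernstein's bound for its last $n-l$ increments, together with $\mathbb EZ_l\le\mathbb EZ_n$, gives
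$$\log\mathbb Ee^{-\theta(S_n(h^*)-\mathbb EZ_l)}\le\theta\varepsilon+v\psi(\theta).$$
Apply Doob's inequality and let $\varepsilon\to0$. □

**Lemma 2.** *Let $I$ be a set of integers in $[n,2n]$. Let $\mathcal H_k$, $k\in I$, be classes as in Lemma 1 with $\sigma=1$, any two of which are comparable by inclusion. Put $Z_k:=\sup_{\mathcal H_k}S_k(h)$ and suppose that $\mathbb EZ_k\le M$. Then, for $J\in\mathbb N$ and $t>0$,*
$$\mathbb P\Big\{\max_{k\in I}|Z_k-\mathbb EZ_k|>\frac{2M}J+\sqrt{(4n+8UM)t}+Ut\Big\}\le2J^2e^{-t}.$$

*Proof.* Divide $I$ into at most $J^2$ parts, on each of which $k$ varies by at most $n/J$ and $\mathbb EZ_k$ varies by at most $M/J$. Fix a part.

For a fixed class, $k^{-1}\mathbb E\sup S_k(h)$ is nonincreasing in $k$, by Jensen's inequality. Hence the largest class of the part, at the last time of the part, has expected supremum at most $2M\wedge(\mathbb EZ_k+2M/J)$ for every $k$ in the part. Likewise the smallest class, at the first time, has expected supremum at least $\mathbb EZ_k-2M/J$. Apply the two bounds of Lemma 1 to these two classes. □

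*Proof of Theorem 1.* For those $n$ with $s_n/(s_n-r_n)>n$, Lemma 1 with $t=2\log n$ and the Borel–Cantelli lemma suffice.

For the other $n$, let $p$ be the least integer with $2^p\ge s_n/(s_n-r_n)$. Then $\log(s_n/r_n)\ge2^{-p}$. So $[r_n,s_n]$ contains a point $c=\exp(-j2^{-p})$, where $j$ is an integer and $0\le j\le2^{p+1}\log n$. We have $n\xi_n=Z_n^-\vee Z_n^+$, where $Z_n^-$ and $Z_n^+$ are the suprema of $S_n$ over $\mathcal H(r_n,c]$ and $\mathcal H(c,s_n]$.

Group these $n$ according to the values of
$$i:=\lfloor\log_2n\rfloor,\quad p,\quad j,\quad\lceil\log_2(1/r_n)\rceil,\quad\lceil\log_2(n\mu_n)\rceil .$$
Eventually $1\le n\mu_n\le n^3$, so there are at most $Ci^32^p$ groups with given $i$ and $p$. Within a group, each of the two families of classes is totally ordered by inclusion.

Apply Lemma 2 with $J$ fixed, $U\le2/r_n$, $M\le2n\mu_n$ and $t=5\log i+p\le CL_n$. The exceptional probabilities are summable over all groups. Therefore
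$$\limsup_n\frac{|Z_n^\pm-\mathbb EZ_n^\pm|}{n\mu_n}\le\frac4J\quad\text{a.s.}$$
As $J$ is arbitrary, $n\xi_n=\mathbb EZ_n^-\vee\mathbb EZ_n^++o(n\mu_n)$ a.s. Integrating the bounds of Lemma 1 gives $\mathbb E|Z_n^\pm-\mathbb EZ_n^\pm|=o(n\mu_n)$. Hence $\mathbb EZ_n^-\vee\mathbb EZ_n^+\sim n\mu_n$. □

We shall repeatedly use Kolmogorov's exponential bounds (see [15, Section 8.1]). If $Ph_n=0$, $Ph_n^2=1$, $|h_n|\le U_n$, $y_n\to\infty$ and $y_nU_n=o(\sqrt n)$, then
$$\mathbb P\{S_n(h_n)\ge y_n\sqrt n\}=\exp\{-(1+o(1))y_n^2/2\}.\tag{2.1}$$

*Proof of Theorem 2.* Let the functions $e_{n,j}$ be independent Rademacher variables under $P$. For $N\ge2$ and $\varphi\in[0,\pi/2]$, both depending on $n$, let
$$\mathcal G_n:=\{e_{n,1},\dots,e_{n,N-1},\ e_{n,1}\cos\varphi+e_{n,N}\sin\varphi\},$$
and let $\mathcal F:=\{\frac12+s_nh:h\in\mathcal G_n,\ n\ge1\}$. Then $n\xi_n=\max_{\mathcal G_n}|S_n(h)|$ and $\beta_n=q_n\mu_n$. The variables $\xi_n$ are independent.

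As $N$ and $\varphi$ vary, $\mu_n$ takes every value in $(n^{-1/2},1)$, by continuity in $\varphi$. So we can arrange that $\beta_n=b_n$ for large $n$. The subgaussian bound $\mu_n\le\sqrt{2\log(2N)/n}$ then gives $\log(N-1)\ge(1-o(1))nb_n^2/2$.

Fix $0<\eta<1$ and let $y_n:=(1-\eta)\sqrt{nb_n^2+2\log n}$. By (2.1), for large $n$,
$$(N-1)\,\mathbb P\{S_n(e_{n,1})\ge y_n\sqrt n\}\ge n^{-1+\eta}.$$
Thus $\mathbb P\{\sqrt n\xi_n\ge y_n\}\ge1/n$ eventually, and the second Borel–Cantelli lemma applies. □

## 3. Ratio limit theorems: the critical case

For $0<x\le1$ and $\tau\ge0$, set
$$D(x):=\sqrt{x^2-1-2\log x},\qquad\lambda(\tau):=\frac{\sinh\tau}\tau,\qquad\chi^2(\tau):=\int_0^1(1-u)e^{-2\tau u}\,du,$$
with $\lambda(0)=1$ and $\chi>0$. Direct computation gives
$$2\tau\chi(\tau)=D(e^{-\tau}),\qquad\lambda(\tau)e^{-\tau}+\chi(\tau)D(e^{-\tau})=1.\tag{3.1}$$

The function $\lambda+\chi$ is convex, because $\lambda$ is convex and $\chi^2$ is log-convex. It is less than $2$ on $[0,\log2]$ and tends to infinity. So it equals $2$ at a unique point $\tau_0$ and exceeds $2$ afterwards. Put $\lambda_0:=\lambda(\tau_0)\approx1.539$ and $x_0:=e^{-\tau_0}\approx0.187$, and define
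$$\Delta(x):=\begin{cases}1-x,&1/2\le x\le1,\\[2pt] \dfrac{1-\lambda_0x}{2-\lambda_0},&x_0\le x\le1/2,\\[6pt] D(x),&0<x\le x_0.\end{cases}$$
This is a continuous decreasing bijection from $(0,1]$ onto $[0,\infty)$. Its middle piece joins $(x_0,D(x_0))$ to $(1/2,1/2)$. Let
$$\ell(\Lambda):=\Delta^{-1}(1/\Lambda),\qquad a_n:=\sqrt{2n\log\log n}.$$

**Theorem 3.** *Let $\sigma_P$ be the standard deviation, let $s_n=1$, and let $r_n$ be nonincreasing with $nr_n^2/\log\log n\to\infty$. If $n\mu_n/a_n\to\Lambda\in(0,\infty)$, then (1.1) holds almost surely.*

Its first inequality comes from the following estimate.

**Theorem 4.** *Let $\mathcal H_n$ be classes of centered functions with $Ph^2\le1$ and $|h|\le U_n$, where $U_n\ge1$. Put $W_n:=n^{-1/2}\sup_{\mathcal H_n}|S_n(h)|$ and $m_n:=\mathbb EW_n$. If $m_n\to\infty$ and $m_nU_n=o(\sqrt n)$, then for $0<x<1$,*
$$\limsup_{n\to\infty}\,m_n^{-2}\log\mathbb P\{W_n\le xm_n\}\le-\Delta^2(x)/2.$$

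Both theorems are optimal.

**Theorem 5.** *Let $0<\Lambda<\infty$, $\varepsilon>0$ and $r_n=n^{-1/4}$. Each of the following holds a.s. for some pair $(P,\mathcal F)$ satisfying the hypotheses of Theorem 3:*

(a) *$\liminf\xi_n/\mu_n=1$ and $\limsup\xi_n/\mu_n=\sqrt{1+\Lambda^{-2}}$;*

(b) *$\limsup\xi_n/\mu_n\ge1+\Lambda^{-1}-\varepsilon$;*

(c) *$\liminf\xi_n/\mu_n\le\ell(\Lambda)+\varepsilon$.*

*Moreover, for no $x\in(0,1)$ can $\Delta(x)$ be replaced by a larger number in Theorem 4.*

**Remarks.** 1. Keep the assumptions of Theorem 3 on $\sigma_P$ and the cutoffs, but allow $\Lambda\in[0,\infty]$, with $\mu_n>0$. Then $\xi_n/\mu_n\to1$ a.s. if and only if $\Lambda=\infty$. This follows from Theorems 1 and 3 and, for $\Lambda=0$, from the law of the iterated logarithm for a single function. So the $\log\log n$ condition is necessary for each such class.

2. The inequality of [13] gives Theorem 4 with $1-x$ in place of $\Delta(x)$. We have $\Delta(x)>1-x$ for $x<1/2$, and $\Delta(x)\to\infty$ as $x\to0$.

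3. In the examples $\beta_n\sim\mu_n$ for every admissible $q_n\downarrow1$, so they also apply to the normalization of [12]. We do not determine which pairs of lower and upper limits can occur together.

In the rest of this section the hypotheses of Theorem 3 are in force. Put $Z_n:=n\xi_n$. For $\rho>1$, let $n_k:=\lfloor\rho^k\rfloor$. Choose $h_k\in\mathcal H(r_{n_k},1]$, depending measurably on $X_1,\dots,X_{n_k}$, with $S_{n_k}(h_k)\ge Z_{n_k}-1$. Since the classes increase,
$$Z_n\ge Z_{n_k}-1+(S_n-S_{n_k})(h_k),\qquad n\ge n_k.\tag{3.2}$$

**Lemma 3.** *If $\mathbb P\{\xi_n\le x\mu_n\}=O((\log n)^{-1-\delta})$ for some $\delta>0$, then $\liminf\xi_n/\mu_n\ge x$ a.s.*

*Proof.* Almost surely, $\xi_{n_k}>x\mu_{n_k}$ for large $k$. Apply Lemma 1 conditionally to the single function $-h_k$, with $t=2\log k$. It shows that, almost surely for large $k$, the last term of (3.2) is at least $-2\sqrt{\rho-1}\,a_{n_k}$ throughout $[n_k,n_{k+1}]$. Let $\rho\downarrow1$. □

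*Proof of Theorem 3.* Theorem 4 applies with $U_n=1/r_n$ and $m_n^2\sim2\Lambda^2\log\log n$. It gives
$$\mathbb P\{\xi_n\le x\mu_n\}\le(\log n)^{-\Lambda^2\Delta^2(x)+o(1)}.$$
If $x<\ell(\Lambda)$, then $\Lambda\Delta(x)>1$. So Lemma 3 proves the first bound in (1.1).

For the class $\mathcal H(r_n,1]$ we may take $v=(1+o(1))n$ in Lemma 1. Hence $\xi_n/\mu_n\to1$ in probability, which proves the second bound. The same lemma at time $n_k$, with $t=\rho\log k$, gives
$$\max_{n\le n_k}Z_n\le(\Lambda+\sqrt\rho+o(1))a_{n_k}\quad\text{a.s.}$$
Letting $\rho\downarrow1$ proves the fourth bound.

For the third, take $\rho=1+\Lambda^{-2}$ and $0<\varepsilon<1$, and consider
$$E_k:=\{Z_{n_k}\ge(1-\varepsilon)\Lambda a_{n_k}\},\qquad E_k':=\{(S_{n_{k+1}}-S_{n_k})(h_k)\ge(1-\varepsilon)a_{n_k}/\Lambda\}.$$
The variance of $h_k$ is exactly $1$. By (2.1), for large $k$ the conditional probability of $E_k'$ given $X_1,\dots,X_{n_k}$ is at least $1/k$.

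Since $\mathbb P(E_k)\to1$, we have $(\log K)^{-1}\sum_{k\le K}I_{E_k}/k\to1$ in $L_1$. Thus $\sum_kI_{E_k}/k=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, $E_k\cap E_k'$ occurs infinitely often. Now (3.2) yields
$$\limsup\frac{\xi_n}{\mu_n}\ge(1-\varepsilon)\frac{\Lambda+\Lambda^{-1}}{\Lambda\sqrt\rho}=(1-\varepsilon)\sqrt{1+\Lambda^{-2}}.\qquad□$$

## 4. An inequality for maxima of Gaussian variables

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Fix $\tau\ge0$, and write $\lambda=\lambda(\tau)$, $\chi=\chi(\tau)$ and $\kappa:=\chi\vee(2-\lambda)$.

**Theorem 6.** (a) *Let $(p_j,c_j)$ be a finite family in $\mathbb R^d\times\mathbb R$ that is invariant under $(p,c)\mapsto(-p,c)$. Then*
$$\mathbb E\exp\Big\{-\max_j\Big(\lambda\langle p_j,G\rangle+c_j+\frac{\chi^2}2|p_j|^2\Big)\Big\}\le\exp\Big\{-\mathbb E\max_j(\langle p_j,G\rangle+c_j)\Big\}.$$

(b) *Let $\Phi(x):=\max_{j\le N}(\langle u_j,x\rangle+c_j)$, where $|u_j|\le1$, $c_j\ge0$, and the set $\{u_j\}$ is symmetric. Opposite vectors may have different constants $c_j$. Then, for $\theta\ge0$,*
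$$\mathbb Ee^{-\theta\lambda\Phi(G)}\le\exp\{-\theta\,\mathbb E\Phi(G)+\kappa^2\theta^2/2\}.$$

**Corollary 1.** *Let $W=\sup_j|g_j|$, where $(g_j)$ is a countable centered Gaussian family with variances at most $\sigma^2$, and suppose that $m:=\mathbb EW<\infty$. Then*
$$\mathbb P\{W\le xm\}\le\big(xe^{(1-x^2)/2}\big)^{m^2/\sigma^2},\qquad0<x<1.$$

By Cramér's theorem, Euclidean norms of growing dimension show that the base of this power is optimal for every $x$. Latała and Oleszkiewicz [14] proved the bound $\mathbb P\{W\le xM\}\le\frac12(2x)^{M^2/(4\sigma^2)}$, where $M$ is the median. Bounds in terms of the variance of $W$, which are of a different kind, are given in [18].

The next lemma is the variance inequality of [7], with the Hessian term retained as in [8]. We include its proof. Related convexity statements for integrals of even functions can be found in [6].

**Lemma 4.** *Let $V$ be smooth and even, with $\nabla^2V\ge\alpha I$ for some $\alpha>0$. Let $\pi$ be the probability measure with density proportional to $e^{-V}$. If $g$ is smooth and even, and $g,|\nabla g|\in L_2(\pi)$, then*
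$$\operatorname{Var}_\pi g\le\int\langle(\nabla^2V+\alpha I)^{-1}\nabla g,\nabla g\rangle\,d\pi.$$

*Proof.* Assume $\int g\,d\pi=0$. Put $M:=\nabla^2V+\alpha I$ and $Lu:=\operatorname{tr}\nabla^2u-\langle\nabla V,\nabla u\rangle$.

Let $u\in C_c^\infty$ be even. Its partial derivatives are odd, and so have mean zero. Bochner's identity and the Poincaré inequality for $\pi$, whose constant is $1/\alpha$, give
$$\int(Lu)^2d\pi=\int\big(\|\nabla^2u\|_{HS}^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big)d\pi\ge\int\langle M\nabla u,\nabla u\rangle\,d\pi .$$
Consequently,
$$\int\big(g^2-(g+Lu)^2\big)d\pi\le\int\big(2\langle\nabla g,\nabla u\rangle-\langle M\nabla u,\nabla u\rangle\big)d\pi\le\int\langle M^{-1}\nabla g,\nabla g\rangle\,d\pi.$$
The functions $Lu$, $u\in C_c^\infty$, are dense among the centered elements of $L_2(\pi)$; see [7]. Taking even parts, we can make $g+Lu\to0$ with $u$ even. □

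*Proof of Theorem 6.* By continuity we may assume $\tau>0$.

(a) Put $\alpha:=e^{-2t}$ and $w(t):=(e^{-2t}-1+2t)/8$, and define
$$V_j(t,x):=\frac\alpha2|x|^2+\frac{1-\alpha}2\langle p_j,x\rangle+tc_j+w(t)|p_j|^2.$$
Dots denote derivatives in $t$, and $\nabla$ acts on $x$. We have
$$\ddot V_j=2\alpha|x-p_j/2|^2,\qquad\nabla\dot V_j=-2\alpha(x-p_j/2),\qquad\nabla^2V_j=\alpha I.$$
Thus, for every $v\in\mathbb R^d$,
$$\ddot V_j+2\langle\nabla\dot V_j,v\rangle+\langle(\nabla^2V_j+\alpha I)v,v\rangle=2\alpha|x-p_j/2-v|^2\ge0.\tag{4.1}$$

For $b>0$, let $V:=b^{-1}\log\sum_je^{bV_j}$. This function is smooth and even in $x$. Its Hessian in $(t,x)$ is a convex combination of the Hessians of the $V_j$ plus a nonnegative definite matrix. So $\nabla^2V\ge\alpha I$, and the left side of (4.1) remains nonnegative with $V$ in place of $V_j$. Minimizing over $v$ gives
$$\ddot V\ge\langle(\nabla^2V+\alpha I)^{-1}\nabla\dot V,\nabla\dot V\rangle.$$
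The derivatives of $V$ grow polynomially in $x$, so we may differentiate under the integral. Lemma 4 with $g=\dot V$ gives
$$\frac{d^2}{dt^2}\Big(-\log\int e^{-V}dx\Big)=\int\ddot V\,d\pi-\operatorname{Var}_\pi\dot V\ge0.$$

The substitution $x=e^ty$ changes the logarithm of the integral by a linear function of $t$. Making this substitution and letting $b\to\infty$, we find that
$$H(t):=-\log\mathbb E\exp\Big\{-\max_j\big(\langle p_j,G\rangle\sinh t+tc_j+w(t)|p_j|^2\big)\Big\}$$
is convex. Now $H(0)=0$ and $H'(0+)=\mathbb E\max_j(\langle p_j,G\rangle+c_j)$, and convexity gives $H(\tau)\ge\tau H'(0+)$. Apply this to the family $(p_j/\tau,c_j/\tau)$ and use $w(\tau)/\tau^2=\chi^2/2$.

(b) We apply (a) to the family
$$p_{ij}:=\theta(u_i-u_j)/2,\qquad c_{ij}:=\theta(c_i+c_j)/2.$$
Here $\max_{i,j}(\langle p_{ij},x\rangle+c_{ij})=\theta(\Phi(x)+\Phi(-x))/2$. So (a) reads $\mathbb Ee^{-\Psi(G)}\le e^{-\theta\mathbb E\Phi(G)}$, where
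$$\Psi(z):=\max_{i,j}\big(\lambda\langle p_{ij},z\rangle+c_{ij}+\chi^2|p_{ij}|^2/2\big).$$

Put $\lambda_+:=1\vee(\lambda/2)$, $\lambda_-:=\lambda-\lambda_+\ge0$ and $\delta:=\lambda_+-\lambda_-=(2-\lambda)\vee0$. For all $y,z\in\mathbb R^d$,
$$\lambda z=\lambda_+(y+z)-\lambda_-(y-z)-\delta y.$$
The hypotheses give $c_i\le\lambda_+c_i$ and $-\langle u_i,\cdot\rangle\le\Phi$. Therefore
$$\lambda\langle u_i,z\rangle+c_i\le\lambda_+\Phi(y+z)+\lambda_-\Phi(y-z)-\delta\langle u_i,y\rangle.$$
Average this with the same inequality for $u_j$ and $-z$, and multiply by $\theta$. With $\bar u:=(u_i+u_j)/2$, the result is
$$\lambda\langle p_{ij},z\rangle+c_{ij}\le\frac{\theta\lambda}2\big(\Phi(y+z)+\Phi(y-z)\big)+\frac{|y|^2}2+\frac{\theta^2\delta^2|\bar u|^2}2.$$
By the parallelogram law, $\theta^2\delta^2|\bar u|^2+\chi^2|p_{ij}|^2\le\kappa^2\theta^2$. Hence
$$\Psi(z)\le\frac{\theta\lambda}2\big(\Phi(y+z)+\Phi(y-z)\big)+\frac{|y|^2}2+\frac{\kappa^2\theta^2}2.$$

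Let $\phi$ be the standard Gaussian density. Put $f_1:=e^{-\theta\lambda\Phi}\phi$, $f_2(x):=f_1(-x)$ and $f_3:=e^{\kappa^2\theta^2/2-\Psi}\phi$. The last inequality says that
$$f_1(z+y)f_2(z-y)\le f_3(z)^2\quad\text{for all }y,z.$$
The Prékopa–Leindler inequality, used here in the manner of Maurey [17], gives $\int f_1\int f_2\le(\int f_3)^2$. Since $\int f_1=\int f_2$, this proves (b). □

*Proof of Corollary 1.* For a finite family, write $g_j=\langle u_j,G\rangle$ and apply (a) to $(\pm\theta u_j,0)$. This gives
$$\mathbb Ee^{-\theta\lambda W}\le\exp\{-\theta m+\chi^2\sigma^2\theta^2/2\},$$
and the bound passes to countable families by monotone limits. Take $\tau=\log(1/x)$, so that $1-\lambda x=\chi D(x)$ by (3.1). Markov's inequality with $\theta=mD(x)/(\chi\sigma^2)$ bounds the probability by $\exp\{-D^2(x)m^2/(2\sigma^2)\}$. □

## 5. Lower tails of empirical processes

We now show that a supremum of an empirical process behaves, on the scale of Theorem 4, like a function $\Phi(G)$ as in Theorem 6(b). Write $\nu:=S_n/\sqrt n$, and let $G_P$ be the centered Gaussian process with the same covariance. The following lemma is a multiplicative form of Lindeberg's method for smoothed maxima (cf. [4], [5]).

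**Lemma 5.** *Let $h_1,\dots,h_N$ be centered, with $Ph_j^2\le1$ and $|h_j|\le U$, where $U\ge1$. For real $c_j$, put*
$$\Phi_b(\nu):=b^{-1}\log\sum_je^{b(\nu(h_j)+c_j)},$$
*and define $\Phi_b(G_P)$ likewise. If $0<\theta\le b\le\sqrt n/(CU)$, then*
$$\big|\log\mathbb Ee^{-\theta\Phi_b(\nu)}-\log\mathbb Ee^{-\theta\Phi_b(G_P)}\big|\le\frac{C\theta b^2U}{\sqrt n},\qquad|\mathbb E\Phi_b(\nu)-\mathbb E\Phi_b(G_P)|\le\frac{Cb^2U}{\sqrt n}.$$

*Proof.* Regard $F:=e^{-\theta\Phi_b}$ as a function on $\mathbb R^N$, and put $a:=\theta/b\le1$. There are probability weights $\pi_j$, depending only on $x$, such that
$$\frac{F(x+sy/b)}{F(x)}=g(s):=e^{-aK(s)},\qquad K(s):=\log\sum_j\pi_je^{sy_j}.$$
The derivatives of $K$ are cumulants under the weights $\pi_je^{sy_j-K(s)}$. Thus $|g''(0)|\le a\sum_j\pi_jy_j^2$ and, for $0\le s\le1$,
$$|g'''(s)|\le Ca\,e^{-(1+a)K(s)}\sum_j\pi_je^{|y_j|}|y_j|^3\le Ca\sum_j\pi_je^{3|y_j|}|y_j|^3.$$
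The last step uses Jensen's inequality, in the form $e^{-(1+a)K(s)}\le\sum_j\pi_je^{2|y_j|}$, and then Chebyshev's association inequality.

Take $y_j=bh_j(X_1)/\sqrt n$ or $y_j=bG_P(h_j)/\sqrt n$. In both cases Taylor's formula gives
$$\mathbb Eg(1)=1+Q(x)+O(ab^3Un^{-3/2}),$$
with the same $Q(x)$, where $|Q(x)|\le b^2/n$. So replacing one summand of $\nu$ by its Gaussian counterpart changes $\log\mathbb EF$ by at most $Cab^3Un^{-3/2}$. Making $n$ replacements proves the first bound. For the second, divide by $\theta$ and let $\theta\to0$. □

We also use two results about a finite set $T$ of centered functions, with distances measured in $L_2(P)$; see [20, Section 2.4].

- *Sudakov's inequality.* If $T$ is $\varepsilon$-separated, then $\varepsilon\sqrt{\log|T|}\le C\,\mathbb E\max_TG_P$.
- *The majorizing measure theorem.* There are partitions $\mathcal A_k$ of $T$, with at most $2^{2^k}$ cells, such that for every $h\in T$,
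$$\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(h)\le C\,\mathbb E\max_TG_P,$$
where $A_k(h)$ is the cell of $\mathcal A_k$ containing $h$.

*Proof of Theorem 4.* We omit the index $n$ and may assume that $\mathcal H=-\mathcal H$. Fix a large integer $J$, and let $\varepsilon:=2^{-J/2}/J$. All estimates below hold for large $n$, with $J$ and $x$ fixed.

*Step 1: a net.* Let $K$ be a constant, and let $T\subset\mathcal H$ satisfy $\log|T|\le Km^2$. The smoothed maximum exceeds the maximum by at most $b^{-1}\log|T|$. So Lemma 5 with $b=Km$ and $c_j=0$ gives $\mathbb E\max_TG_P\le3m$.

If $T$ is also $\varepsilon$-separated, then $\log|T|\le C_0m^2/\varepsilon^2$, with $C_0$ universal. Taking $K=2C_0/\varepsilon^2$, we see that no $\varepsilon$-separated subset has $\lfloor e^{Km^2}\rfloor$ elements. Hence $\mathcal H$ has a finite $\varepsilon$-net $T$ with $\mathbb E\max_TG_P\le3m$.

*Step 2: reduction to a finite maximum.* Extend the partitions $\mathcal A_k$ from $T$ to $\mathcal H$ by a nearest point map. Diameters increase by at most $2\varepsilon$. Let $k_0$ be the least integer with $2^{k_0}\ge m^2$. By the pigeonhole principle, every $h\in\mathcal H$ lies in a cell $A\in\mathcal A_k$ with
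$$k_0\le k<k_0+J,\qquad2^{k/2}\operatorname{diam}A\le Cm/J.\tag{5.1}$$

For each pair $(k,A)$ satisfying (5.1), choose $h_A\in A$. Add to this list all the reflected cells $-A$, with the points $-h_A$. The logarithm of the length of the list is $O(m^2)$. For each entry, put
$$c_A:=\mathbb E\sup_{h\in A}\nu(h-h_A)\in[0,m],\qquad\text{and let}\qquad\Phi(\nu):=\max_A(\nu(h_A)+c_A).$$

Let $K':=2+\Delta^2(x)$. Apply Lemma 1 to $A-h_A$ with $t=K'2^k=O(m^2)$. Outside an event of probability $2e^{-t}$,
$$\Big|\sup_{h\in A}\nu(h-h_A)-c_A\Big|\le\sqrt{2t}\operatorname{diam}A+\sqrt{\frac{8Umt}{\sqrt n}}+\frac{2Ut}{\sqrt n}\le\eta m,$$
where $\eta:=C\sqrt{K'}/J$. There are at most $2\cdot2^{2^k}$ entries at level $k$, and the cells cover $\mathcal H$. Therefore
$$\mathbb P\{|W-\Phi(\nu)|>\eta m\}\le e^{-(K'-1)m^2}.\tag{5.2}$$
By Lemma 1, $W/m\to1$ in probability. As $\Phi\ge0$, it follows that $\mathbb E\Phi(\nu)\ge(1-\eta-o(1))m$.

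*Step 3: the Gaussian bound.* Choose $\tau=0$ if $x\ge1/2$, $\tau=\tau_0$ if $x_0\le x<1/2$, and $\tau=\log(1/x)$ if $x<x_0$. By (3.1) and the definition of $\tau_0$, in each case
$$1-\lambda x=\kappa\Delta(x).$$
Put $\theta:=m\Delta(x)/\kappa$. Take for $b$ a constant multiple of $m$, so large that $b\ge\theta\lambda$ and $\Phi\le\Phi_b\le\Phi+\eta m$. Lemma 5 gives $\mathbb E\Phi(G_P)\ge(1-2\eta-o(1))m$.

The variable $\Phi(G_P)$ has the form required in Theorem 6(b). By Markov's inequality, Lemma 5 and that theorem,
$$\begin{aligned}\log\mathbb P\{\Phi(\nu)\le(x+\eta)m\}&\le\theta\lambda(x+2\eta)m+\log\mathbb Ee^{-\theta\lambda\Phi_b(\nu)}\\&\le\theta\lambda(x+2\eta)m+\log\mathbb Ee^{-\theta\lambda\Phi(G_P)}+o(m^2)\\&\le\theta\lambda(x+2\eta)m-\theta(1-2\eta)m+\kappa^2\theta^2/2+o(m^2)\\&=-m^2\Delta^2(x)/2+2\eta(1+\lambda)\theta m+o(m^2).\end{aligned}$$
Combine this with (5.2), let $n\to\infty$, and then let $J\to\infty$. □

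## 6. Extremal classes

This section proves Theorem 5. Let $P$ be the product of Lebesgue measure on $[0,1]$ and the law of a Rademacher sequence $e_0,e_1,\dots$.

Suppose that $\mathcal G_k$, $k\ge n_0\ge2$, are classes of centered functions of variance $1$, bounded by $k^{1/4}/4$. With $r_n=n^{-1/4}$, put
$$\mathcal F:=\{\tfrac12+r_{k-1}h:\ h\in\mathcal G_k,\ k\ge n_0\}.$$
These functions take values in $[0,1]$, and
$$Z_n:=n\xi_n=\max_{n_0\le k\le n}\sup_{h\in\mathcal G_k}|S_n(h)|.$$
It therefore suffices to construct the classes $\mathcal G_k$. In each example $\mathcal G_n$ alone will have expected supremum asymptotic to $\mathbb EZ_n$. Since it lies in a single slice, $\beta_n\sim\mu_n$.

*Proof of (a) and (b).* For $0<\varphi\le\pi/2$, let $N_n:=\lceil(\log n)^{\Lambda^2/\sin^2\varphi}\rceil$ and
$$\mathcal G_n:=\{e_0\cos\varphi\pm e_j\sin\varphi:\ 1\le j\le N_n\}.$$
Then $Z_n=|S_n(e_0)|\cos\varphi+M_n\sin\varphi$, where $M_n:=\max_{1\le j\le N_n}|S_n(e_j)|$. We have $\mathbb EM_n\le\sqrt{2n\log(2N_n)}$. By (2.1) and independence, for $0<\eta<1$ and large $n$,
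$$\mathbb P\{M_n\le(1-\eta)\sqrt{2n\log N_n}\}\le\exp(-N_n^\eta).\tag{6.1}$$
Hence $\mathbb EZ_n\sim\Lambda a_n$.

Take $\varphi=\pi/2$. By (6.1) and Lemma 3, the lower limit of $\xi_n/\mu_n$ is $1$. The maximal form of Hoeffding's inequality gives
$$\mathbb P\Big\{\max_{k\le n}M_k>ya_n\Big\}\le2N_n(\log n)^{-y^2}.$$
This is summable along geometric subsequences if $y^2>\Lambda^2+1$. Together with Theorem 3, this proves (a).

For general $\varphi$, the law of the iterated logarithm provides a random subsequence along which $|S_n(e_0)|/a_n\to1$. This subsequence is independent of $(M_n)$. So (6.1) gives $\limsup Z_n/a_n\ge\cos\varphi+\Lambda$ a.s. Taking $\varphi$ small proves (b). □

The remaining example combines a single random sign, a Euclidean sphere, and indicators of very small sets. The indicators increase the supremum in one direction only. They supply the unequal constants $c_j$ allowed in Theorem 6(b).

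Divide $[0,1]$ into $d^{12}$ equal intervals, and let $\mathcal C_d$ be the family of unions of exactly $d$ of them.

**Lemma 6.** *There are variables $B_n\ge0$, independent of the sign coordinates of the sample, such that $\mathbb EB_n\le4\sqrt n$ and*
$$|S_n(I_A-P(A))|\le d+B_n\qquad\text{for all }d\ge1\text{ and }A\in\mathcal C_d.$$

*Proof.* Let $N$ be the number of sample points in one interval, and let $p:=nd^{-12}$ be its mean. If $p\le1$, then
$$\mathbb E(|N-p|-1)_+^4\le\mathbb E(N^4-N)\le p^4+6p^3+7p^2\le14p^2.$$
If $p\ge1$, then $\mathbb E(N-p)^4\le3p^2+p\le4p^2$. So the maximum $T_d$ of $(|N-p|-1)_+$ over the $d^{12}$ intervals satisfies
$$\mathbb ET_d\le(14p^2d^{12})^{1/4}\le2\sqrt n\,d^{-3}.$$
Take $B_n:=\sum_ddT_d$. □

*Proof of (c) and of the last assertion.* Fix $\omega,y\in(0,1)$ and $z\in[1/2,1)$, and put
$$x':=\omega z+(1-\omega)y,\qquad\Delta':=\omega(1-z)+(1-\omega)D(y).$$
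Every point of the graph of $\Delta$ is a limit of such pairs $(x',\Delta')$. For its three pieces, let $\omega\to1$, take $(z,y)=(1/2,x_0)$, and let $\omega\to0$, respectively.

Define $\varphi\in(0,\pi/2)$ by $\cos^2\varphi=\omega(1-z)/\Delta'$, and set
$$d_k:=\lceil\omega\Lambda a_k\rceil,\qquad N_k:=\Big\lceil\frac{2\Lambda^2(1-\omega)^2\log\log k}{\sin^2\varphi}\Big\rceil,\qquad p_k:=d_k^{-11}.$$
For large $k$, let $\mathcal G_k$ consist of the functions
$$\sqrt{1-p_k(1-p_k)}\,\Big(e_0\cos\varphi+\sin\varphi\sum_{j=1}^{N_k}u_je_j\Big)+I_A-p_k,$$
where $A\in\mathcal C_{d_k}$ and $u$ runs through a countable dense subset of the unit sphere of $\mathbb R^{N_k}$. These functions are centered, have variance $1$, and are bounded by $2+\sqrt{N_k}$.

Put
$$Y_n:=S_n(e_0)\cos\varphi,\qquad R_n:=\Big(\sum_{j=1}^{N_n}S_n(e_j)^2\Big)^{1/2}\sin\varphi.$$
We claim that, for large $n$,
$$Y_n+d_n+R_n-2\le Z_n\le\max(Y_n+d_n,|Y_n|)+R_n+B_n+\sqrt n.\tag{6.2}$$

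If $k<\sqrt n$, then $d_k\le\sqrt n$, and Lemma 6 gives the upper bound for $\mathcal G_k$. If $\sqrt n\le k\le n$, then $p_k\le n^{-11/4}$. Removing the square root factor therefore changes $S_n$ by at most $1$, and
$$-1\le S_n(I_A-p_k)\le d_n+B_n.$$
This completes the upper bound. For the lower bound, take $k=n$ and a set $A$ containing at least $d_n$ sample points.

Since $N_n\to\infty$, we have $\mathbb ER_n\sim\sqrt{nN_n}\sin\varphi\sim(1-\omega)\Lambda a_n$. So (6.2) gives $\mathbb EZ_n\sim\Lambda a_n$, as required.

For $\eta>0$, consider the event
$$E_n:=\big\{|Y_n+\omega(1-z)\Lambda a_n|\le\eta\Lambda a_n,\quad R_n\le y(1-\omega)\Lambda a_n\big\}.$$
Because $z\ge1/2$, on this event (6.2) yields
$$Z_n\le(x'+\eta+o(1))\Lambda a_n+B_n.\tag{6.3}$$

The two conditions defining $E_n$ are independent. The probability of the first is estimated by (2.1). For the second, the variables $S_n(e_j)^2/n$ are independent, and their moment generating function converges to that of a $\chi_1^2$ variable. The Gärtner–Ellis theorem [9, Theorem 2.3.6] therefore gives the probability $\exp\{-(1+o(1))N_nD^2(y)/2\}$. By the choice of $\varphi$,
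$$\frac{\omega^2(1-z)^2}{\cos^2\varphi}+\frac{(1-\omega)^2D^2(y)}{\sin^2\varphi}=\Delta'^2,$$
and hence
$$\mathbb P(E_n)\ge(\log n)^{-\Lambda^2\Delta'^2-o(1)}.\tag{6.4}$$

The event $\{B_n\le8\sqrt n\}$ has probability at least $1/2$ and is independent of $E_n$. With $W_n=Z_n/\sqrt n$ and $m_n^2\sim2\Lambda^2\log\log n$, inequalities (6.3) and (6.4) show that
$$\liminf_n\,m_n^{-2}\log\mathbb P\{W_n\le xm_n\}\ge-\Delta'^2/2\qquad\text{for every }x>x'.$$
As $\Delta$ is continuous, this proves that Theorem 4 is optimal.

Finally, choose the parameters so that $\Lambda\Delta'<1$ and $x'+\eta<\ell(\Lambda)+\varepsilon$. Let $n_k:=k^{3k}$. Define $\widetilde E_k$ like $E_{n_k}$, but with all sums taken over $n_{k-1}<i\le n_k$. These events are independent and satisfy (6.4) with $n=n_k$. Since $\log\log n_k\sim\log k$, infinitely many of them occur a.s.

By Chebyshev's inequality and the Borel–Cantelli lemma, the omitted vector $(S_{n_{k-1}}(e_j))_{0\le j\le N_{n_k}}$ eventually has Euclidean norm at most
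$$k\sqrt{n_{k-1}(N_{n_k}+1)}=o(a_{n_k}).$$
So (6.3) holds along an infinite random subsequence determined by the sign coordinates. The variables $B_n$ are independent of those coordinates, and $B_n/a_n\to0$ in probability. Hence $B_n/a_n\to0$ a.s. along a further subsequence. It follows that
$$\liminf_n\frac{\xi_n}{\mu_n}\le x'+\eta<\ell(\Lambda)+\varepsilon\quad\text{a.s.}\qquad□$$
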